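\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathcal{L}_{2}}
\newcommand{\we}{\omega_{e}}

\begin{document}
\title{Global $H_{\infty}$ Attitude Tracking on $SO(3)$: Exact $\Lt$ Gain\\
and Inverse Optimality of Switched State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attitude tracking under torque disturbances is studied with exact state measurements and constant scalar weights on the geodesic attitude error, the rate error and the feedback torque. A PD feedback with one bit of memory, which does not use the inertia matrix, is proposed. For all positive gains and every inertia, it makes the error system globally exponentially input-to-state stable. Its global nonlinear $\Lt$ gain \emph{equals} the $H_{\infty}$ norm of the linear loop about the axis of largest inertia. Under the gain condition of Aslam and Haydar, the law is also optimal among all causal controllers for a cost with a positive definite state penalty, a positive switching penalty and no terminal term. For known inertia and positive weights, the exact-gain result extends, with explicit correction terms, to stabilizing linear compensators of any order whose closed loop is controllable from the disturbance.
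\end{abstract}

\section{Introduction}

Attitude controllers are usually tuned on a linear single-axis model, although the orientation of a rigid body evolves on the group $SO(3)$. The two settings differ for large errors. The axes are coupled by gyroscopic torques, and no continuous time-invariant state feedback can stabilize an attitude globally. Continuous quaternion feedback meets this obstruction in the form of \emph{unwinding}, in which an arbitrarily small error may cause a full turn \cite{Bhat}. This paper asks how much of the disturbance rejection of a linear design can be kept on the whole state space.

Nonlinear $H_{\infty}$ control provides the language for this question. In general, the $H_{\infty}$ norm of the linearization is only a lower bound on the global $\Lt$ gain \cite{vdS}, and upper bounds come from storage functions. For the rigid body, upper bounds were obtained by Kang \cite{Kang} for a restricted range of attitudes, and by Dalsmo and Egeland \cite{Dalsmo} for quaternion PD feedback. Luo, Chu and Ling \cite{Luo} used the method of Krsti\'c and Li \cite{Krstic} to prove $H_{\infty}$ inverse optimality of quaternion PD tracking.

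Our starting point is the corresponding theorem of Aslam and Haydar on $SO(3)$ \cite[Theorem 5]{AH}. Let $\theta$ be the angle of the attitude error, $e_{R}$ the chordal error vector, for which $|e_{R}|=\sin\theta$, and $\lambda$ the largest moment of inertia. They prove that $u=-\frac{2}{r}(a\we+be_{R})$ is inverse optimal at attenuation level $\gamma$ when $a,r>0$ and
\begin{equation}
0<b\lambda<a^{2}\alpha,\qquad\alpha:=\frac{1}{r}-\frac{1}{\gamma^{2}}.\label{eq:AH}
\end{equation}
Their state penalty vanishes when the error is at rest at $\theta=\pi$. These states are closed-loop equilibria, so the gain to $\theta$ itself is infinite. The theorem gives only an upper bound on the gain to its own output. It also does not apply to PD gains with $k_{D}^{2}\le2\lambda k_{P}$.

Hybrid feedback is the established way of removing undesired equilibria. Hysteretic switching of the quaternion sign is due to Mayhew, Sanfelice and Teel \cite{MST}, and switching rules that involve the angular velocity appear in \cite{MST,Schlanbusch,Goncalves}. Hybrid laws with exponential convergence are given in \cite{Lee,Berkane,Wang,Martins}. Higher-order linear compensators are carried over to $SO(3)$ in \cite{Geom}, under sufficient conditions for almost global stability. To our knowledge, none of these works determines the global $\Lt$ gain of its closed loop.

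In this paper we combine the logarithmic proportional term of \cite{BulloMurray} with a switching rule that depends only on the ratio of the PD gains and a hysteresis width. The state is measured exactly, and the weights are constant scalars. We prove three main results.
\begin{enumerate}
\item For all positive PD gains and every inertia, the error system is globally exponentially input-to-state stable. Its gain to the weighted output $(\theta,\we,u)$ is exactly that of the linear single-axis loop (Theorem \ref{thm:gain}).
\item Under the same condition \eqref{eq:AH} as in \cite{AH}, the law is inverse optimal from every initial attitude and rate, against all causal controllers. The cost penalizes $\theta^{2}$ in place of $\sin^{2}\theta$. It charges for switches and has no terminal term (Theorem \ref{thm:opt}).
\item For known inertia and positive weights, the first result extends to every stabilizing linear compensator whose closed loop is controllable from the disturbance (Theorem \ref{thm:dyn}).
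\end{enumerate}
The form of the storage function, and the completion of squares behind the second result, are taken from \cite{AH,Luo,Krstic}. The main new steps are a sharp estimate of the gyroscopic cross term and a switching rule that decreases all the required storage functions at once. The choice of rule matters: always turning the shorter way can increase the gain by an arbitrarily large factor (Proposition \ref{prop:short}).

Section \ref{sec:prelim} collects background, and Section \ref{sec:problem} introduces the error system and the switching rule. The results are in Section \ref{sec:main}, and Section \ref{sec:example} evaluates them for a small satellite. Two proofs follow the conclusion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nonlinear $H_{\infty}$ Control}

\begin{defn}
A system with disturbance $d$ and output $z$ has \emph{attenuation level} $\gamma$ if there is a finite function $S$ of the initial state such that
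\begin{equation}
\int_{0}^{T}|z|^{2}dt\le S+\gamma^{2}\int_{0}^{T}|d|^{2}dt\label{eq:level}
\end{equation}
for every locally square-integrable $d$, every solution and every $T\ge0$. Its \emph{global $\Lt$ gain} is the infimum of these levels.
\end{defn}

For linear systems we use the non-strict bounded real lemma, a special case of the Kalman--Yakubovich--Popov lemma.

\begin{lem}[{\cite[Theorem 1]{Rantzer}}]\label{lem:kyp}
Let $\mathcal{A}$ be Hurwitz, let $(\mathcal{A},\mathcal{B})$ be controllable, and suppose that $\dot{X}=\mathcal{A}X+\mathcal{B}d$, $z=\mathcal{C}X$ has $H_{\infty}$ norm at most $\gamma$. Then there is a symmetric matrix $\mathcal{P}$ such that
\[
2X^{\top}\mathcal{P}(\mathcal{A}X+\mathcal{B}d)\le\gamma^{2}|d|^{2}-|\mathcal{C}X|^{2}\qquad\text{for all }X,d.
\]
\end{lem}

Integrating this inequality with $d=0$ shows that $\mathcal{P}\ge0$.

\subsection{The Single-Axis Model}

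Fix weights $w_{1},w_{2},r\ge0$, not all zero. The single-axis model is
\begin{equation}
\dot{\vartheta}=\nu,\qquad\lambda\dot{\nu}=u+d,\qquad|z_{L}|^{2}=w_{1}\vartheta^{2}+w_{2}\nu^{2}+ru^{2}.\label{eq:lin}
\end{equation}
Given a stabilizing linear controller, $\gamma_{L}$ denotes the closed-loop $H_{\infty}$ norm from $d$ to $z_{L}$. For $u=-k_{P}\vartheta-k_{D}\nu$,
\begin{equation}
\gamma_{L}^{2}=\sup_{\Omega\ge0}\frac{w_{1}+rk_{P}^{2}+(w_{2}+rk_{D}^{2})\Omega^{2}}{(k_{P}-\lambda\Omega^{2})^{2}+k_{D}^{2}\Omega^{2}}.\label{eq:gammaL}
\end{equation}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\Lt=\Lt(0,\infty)$, and $y^{\times}$ for the matrix of the cross product with $y\in\R^{3}$. The inertia matrix $J$ is symmetric and positive definite. Its largest eigenvalue is $\lambda$, with unit eigenvector $\bar{v}$. The matrix $J-\frac{\lambda}{2}I$ has operator norm at most $\lambda/2$, so for all $y_{1},y_{2}\in\R^{3}$,
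\begin{equation}
y_{1}\cdot Jy_{2}\le\frac{\lambda}{2}\left(y_{1}\cdot y_{2}+|y_{1}||y_{2}|\right)\le\frac{\lambda}{4}|y_{1}+y_{2}|^{2}.\label{eq:J}
\end{equation}

\section{Problem Formulation}\label{sec:problem}

The body and the reference obey
\[
\dot{R}=R\omega^{\times},\qquad J\dot{\omega}=-\omega\times J\omega+\tau+d,\qquad\dot{R}_{d}=R_{d}\omega_{d}^{\times},
\]
where $\tau$ is the applied torque and $d$ is the disturbance torque. As derived in \cite[Section 3]{AH}, the errors $R_{e}=R_{d}^{\top}R$ and $\we=\omega-R_{e}^{\top}\omega_{d}$ satisfy
\begin{equation}
\dot{R}_{e}=R_{e}\we^{\times},\qquad J\dot{\omega}_{e}=-\we\times J\we+u+d_{e}.\label{eq:err}
\end{equation}
Here $d_{e}=d$ if $\tau=u+u_{\rm FF}$, with the model-based feedforward
\[
u_{\rm FF}=\we\times(2J-\mathrm{tr}[J]I)R_{e}^{\top}\omega_{d}+(R_{e}^{\top}\omega_{d})\times JR_{e}^{\top}\omega_{d}+JR_{e}^{\top}\dot{\omega}_{d}.
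\]
If instead $\tau=u$, then $d_{e}=d-u_{\rm FF}$ is the extended disturbance of \cite{AH}. We cover both cases by allowing any locally square-integrable $d_{e}$. All gains below are gains from $d_{e}$.

Let $\theta\in[0,\pi]$ be the rotation angle of $R_{e}$, that is, the geodesic distance between $R$ and $R_{d}$. The performance output satisfies
\begin{equation}
|z|^{2}=w_{1}\theta^{2}+w_{2}|\we|^{2}+r|u|^{2}.\label{eq:z}
\end{equation}

The controller stores one of the two unit quaternions $q=(q_{0},q_{v})$ representing $R_{e}$. Between switches $q$ is the continuous lift of $R_{e}$, so that
\begin{equation}
\dot{q}_{0}=-\tfrac{1}{2}q_{v}\cdot\we,\qquad\dot{q}_{v}=\tfrac{1}{2}(q_{0}\we+q_{v}\times\we).\label{eq:quat}
\end{equation}
With $v=q_{v}/|q_{v}|$, we choose the error vector and the error function
\begin{equation}
e(q):=\theta v,\qquad\Psi(q):=\begin{cases}
\theta^{2}/2, & q_{0}\ge0,\\
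\pi^{2}-\theta^{2}/2, & q_{0}\le0,
\end{cases}\label{eq:e}
\end{equation}
where $e=0$ if $q_{v}=0$. Both are continuous on the unit sphere and smooth on each closed hemisphere, hence Lipschitz. Up to sign, $e$ is the rotation vector of $R_{e}$. In particular,
\[
|e|=\theta,\qquad e(-q)=-e(q),\qquad\theta^{2}/2\le\Psi\le\pi^{2}.
\]
We write $x=(e,\we)$, so that $|x|^{2}=\theta^{2}+|\we|^{2}$ does not depend on the stored sign.

Given $\kappa>0$ and $0<\delta<\pi^{2}$, the switching rule is
\begin{equation}
q\mapsto-q\quad\text{as soon as}\quad\mu(q,\we):=\Psi(q)-\Psi(-q)-\kappa\left(|e||\we|-e\cdot\we\right)\ge\delta.\label{eq:switch}
\end{equation}
The initial sign is any one for which $\mu<\delta$. A sign with $q_{0}\ge0$ always qualifies, so $(R_{e}(0),\we(0))$ is unrestricted. It follows that $\mu\le\delta$ along every trajectory.

For locally square-integrable $u$ and $d_{e}$, solutions of \eqref{eq:err} exist for all time, because
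\begin{equation}
\frac{d}{dt}(\we\cdot J\we)=2\we\cdot(u+d_{e}).\label{eq:energy}
\end{equation}
The bracket multiplying $\kappa$ in \eqref{eq:switch} is nonnegative, so $\mu\le-\delta$ just after a switch. Along each of the two continuous lifts, $\mu$ is uniformly continuous on bounded time intervals. Hence switches cannot accumulate.

We seek a feedback whose global gain to $z$ is $\gamma_{L}$, and which makes \eqref{eq:err} \emph{globally exponentially input-to-state stable}. This means that, for some $K,\sigma>0$ and all initial states and disturbances,
\begin{equation}
|x(t)|^{2}\le K\exp(-\sigma t)|x(0)|^{2}+K\int_{0}^{t}\exp(-\sigma(t-t'))|d_{e}(t')|^{2}dt'.\label{eq:iss}
\end{equation}
Since $|x|$ measures the physical error, \eqref{eq:iss} excludes unwinding.

\section{Global Robust Attitude Tracking on $SO(3)$}\label{sec:main}

\subsection{Candidate Storage Function}

Put $\phi=\theta/2$, and let $s=1$ if $q_{0}\ge0$ and $s=-1$ otherwise. Define
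\begin{equation}
M(q):=s\left[vv^{\top}+\phi\cot\phi\,(I-vv^{\top})\right]-\phi v^{\times},\label{eq:M}
\end{equation}
with $M=sI$ when $\theta=0$. In the single-axis model, $\frac{d}{dt}(\lambda\vartheta\nu)=\vartheta(u+d)+\lambda\nu^{2}$. The next lemma shows that this identity survives on $SO(3)$ as an inequality, with the same constant $\lambda$.

\begin{lem}\label{lem:cross}
Along \eqref{eq:err} and \eqref{eq:quat}, for almost every $t$,
\begin{equation}
\dot{\Psi}=e\cdot\we,\qquad|\dot{e}|\le\frac{\pi}{2}|\we|,\qquad\frac{d}{dt}(e\cdot J\we)=e\cdot(u+d_{e})+J\we\cdot M\we.\label{eq:rates}
\end{equation}
Moreover, for every $q$ and $\we$,
\begin{equation}
J\we\cdot M(q)\we\le\lambda|\we|^{2}.\label{eq:key}
\end{equation}
\end{lem}

\begin{proof}
Near $\theta=0$ we have $e=2q_{v}+O(|q_{v}|^{3})$. Thus $\dot{e}=s\we$ at $\theta=0$, and all the claims hold there.

For $\theta>0$, write $q=(\cos\frac{\Theta}{2},v\sin\frac{\Theta}{2})$ with $0<\Theta<2\pi$, so that $\theta=\min\{\Theta,2\pi-\Theta\}$. Split $\we=\omega_{\parallel}+\omega_{\perp}$ into components along and orthogonal to $v$. From \eqref{eq:quat},
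\[
\dot{\Theta}=v\cdot\we,\qquad\dot{v}=\tfrac{1}{2}\cot\tfrac{\Theta}{2}\,\omega_{\perp}+\tfrac{1}{2}v\times\we.
\]
We have $\cot\frac{\Theta}{2}=s\cot\phi$. Also $\dot{\theta}=s\dot{\Theta}$ almost everywhere, since both derivatives vanish almost everywhere on the set of times at which $\Theta=\pi$. Therefore $\dot{\Psi}=\theta\dot{\Theta}=e\cdot\we$, and
\[
\dot{e}=s\left(\omega_{\parallel}+\phi\cot\phi\,\omega_{\perp}\right)+\phi\,v\times\we.
\]
This gives $|\dot{e}|^{2}=|\omega_{\parallel}|^{2}+(\phi/\sin\phi)^{2}|\omega_{\perp}|^{2}\le(\pi/2)^{2}|\we|^{2}$, as well as $\dot{e}-e\times\we=M\we$. The last identity in \eqref{eq:rates} now follows from \eqref{eq:err} and $e\cdot(\we\times J\we)=(e\times\we)\cdot J\we$.

By \eqref{eq:J}, the bound \eqref{eq:key} holds if $|\we+M\we|\le2|\we|$. The vectors $\omega_{\parallel}$, $\omega_{\perp}$ and $v\times\we$ are mutually orthogonal, so
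\[
|\we+M\we|^{2}=(1+s)^{2}|\omega_{\parallel}|^{2}+\left[(1+s\phi\cot\phi)^{2}+\phi^{2}\right]|\omega_{\perp}|^{2}.
\]
All nonconstant terms of the power series of $\phi\cot\phi$ are negative. Hence $0\le\phi\cot\phi\le1-\phi^{2}/3$ on $(0,\pi/2]$, and the square bracket is at most
\[
\left(2-\frac{\phi^{2}}{3}\right)^{2}+\phi^{2}=4-\frac{\phi^{2}}{9}(3-\phi^{2})\le4,
\]
because $\phi^{2}\le\pi^{2}/4<3$.
\end{proof}

Our candidate storage function is
\begin{equation}
V(q,\we):=\frac{a}{2}\we\cdot J\we+b\,e\cdot J\we+c\,\Psi(q).\label{eq:V}
\end{equation}
We call its coefficients \emph{admissible} if
\begin{equation}
a,c>0,\qquad b\ge0,\qquad\lambda b^{2}<ac,\qquad\lambda b\le\kappa c.\label{eq:adm}
\end{equation}

\begin{lem}\label{lem:V}
Let $a,b,c$ be admissible. There are $c_{1},c_{2}>0$ such that, along every trajectory of \eqref{eq:err} with the rule \eqref{eq:switch}:
\begin{enumerate}
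\item $c_{1}|x|^{2}\le V\le c_{2}|x|^{2}$;
\item each switch lowers $V$ by at least $c\delta$;
\item almost everywhere between switches,
\begin{equation}
\dot{V}\le(a\we+be)\cdot(u+d_{e})+c\,e\cdot\we+b\lambda|\we|^{2}.\label{eq:Vdot}
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Since $\Psi\ge|e|^{2}/2$,
\[
V\ge\frac{1}{2}x^{\top}\begin{bmatrix}cI & bJ\\ bJ & aJ\end{bmatrix}x.
\]
This matrix is positive definite because $\lambda b^{2}<ac$. For the upper bound it suffices to bound $\Psi$ by a multiple of $|x|^{2}$, which is immediate if $q_{0}\ge0$. If $q_{0}<0$, then $\mu\le\delta$ gives
\[
\pi^{2}-\delta\le\theta^{2}+2\kappa\theta|\we|\le(1+\kappa)|x|^{2},
\]
and so $\Psi\le\pi^{2}\le\pi^{2}(1+\kappa)|x|^{2}/(\pi^{2}-\delta)$.

At a switch, \eqref{eq:J} applied to $-e$ and $\we$ yields
\begin{align*}
V(q,\we)-V(-q,\we) & =c\left(\Psi(q)-\Psi(-q)\right)+2b\,e\cdot J\we\\
 & \ge c\left(\Psi(q)-\Psi(-q)\right)-b\lambda\left(|e||\we|-e\cdot\we\right)\ge c\mu\ge c\delta.
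\end{align*}
Finally, \eqref{eq:Vdot} follows from Lemma \ref{lem:cross} and $b\ge0$.
\end{proof}

The right side of \eqref{eq:Vdot} is the sum, over the three Cartesian components, of the rate of $\frac{a}{2}\lambda\nu^{2}+b\lambda\vartheta\nu+\frac{c}{2}\vartheta^{2}$ along \eqref{eq:lin}. This is what lets linear dissipation inequalities pass to $SO(3)$ without loss.

\subsection{Exact Disturbance Attenuation}

\begin{thm}\label{thm:gain}
Let $k_{P},k_{D}>0$, $\kappa\ge k_{D}/(2k_{P})$ and $0<\delta<\pi^{2}$. Consider \eqref{eq:err}, with any inertia matrix, under the rule \eqref{eq:switch} and the feedback
\begin{equation}
u=-k_{P}e-k_{D}\we.\label{eq:PD}
\end{equation}
The closed loop satisfies \eqref{eq:iss}, and it switches finitely often if $d_{e}\in\Lt$. For any weights $w_{1},w_{2},r\ge0$, not all zero, and any $\gamma>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] the closed loop has attenuation level $\gamma$ from $d_{e}$ to $z$;
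\item[(b)] $\gamma\ge\gamma_{L}$, with $\gamma_{L}$ given by \eqref{eq:gammaL};
\item[(c)] $(\gamma^{2}-r)k_{P}^{2}\ge w_{1}$ and, with $p:=\sqrt{(\gamma^{2}-r)k_{P}^{2}-w_{1}}$,
\begin{equation}
m:=(\gamma^{2}-r)k_{D}^{2}-w_{2}-2\lambda\gamma(\gamma k_{P}-p)\ge0.\label{eq:m}
\end{equation}
\end{enumerate}
In particular, the global $\Lt$ gain equals $\gamma_{L}$. This level is attained with $S$ bounded by a constant multiple of $|x(0)|^{2}$.
\end{thm}

\begin{proof}
\emph{(b) implies (c).} By \eqref{eq:gammaL}, the polynomial
\[
\Delta(\Omega):=\gamma^{2}\left[(k_{P}-\lambda\Omega^{2})^{2}+k_{D}^{2}\Omega^{2}\right]-w_{1}-rk_{P}^{2}-(w_{2}+rk_{D}^{2})\Omega^{2}
\]
is nonnegative. Its value at zero shows that $p$ is real, and comparison of coefficients gives
\[
\Delta(\Omega)=(p-\gamma\lambda\Omega^{2})^{2}+m\Omega^{2}.
\]
If $p>0$, take $\Omega^{2}=p/(\gamma\lambda)$. If $p=0$, divide by $\Omega^{2}$ and let $\Omega\to0$. In both cases $m\ge0$.

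\emph{(c) implies (a).} Choose
\[
a=2\gamma^{2}k_{D},\qquad b=2\gamma(\gamma k_{P}-p),\qquad c=2(\gamma^{2}-r)k_{P}k_{D}.
\]
From $0\le p\le\gamma k_{P}$ and $m\ge0$ we obtain
\[
0\le b\le\frac{k_{P}}{k_{D}}a,\qquad\lambda b\le(\gamma^{2}-r)k_{D}^{2}=\frac{k_{D}}{2k_{P}}c.
\]
If $c$ were zero, then $p=0$ and $b>0$, contradicting the second bound. Hence $c>0$, $\lambda b\le\kappa c$ and $\lambda b^{2}\le ac/2$, so the coefficients are admissible.

Put $y=u+d_{e}$, so that $d_{e}=y+k_{P}e+k_{D}\we$. Expanding the squares, and using $|e|=\theta$, gives
\[
\gamma^{2}|d_{e}|^{2}-|z|^{2}-\left[(a\we+be)\cdot y+c\,e\cdot\we+b\lambda|\we|^{2}\right]=|\gamma y+pe|^{2}+m|\we|^{2}\ge0.
\]
By Lemma \ref{lem:V}, $\dot{V}\le\gamma^{2}|d_{e}|^{2}-|z|^{2}$ between switches. If $N(T)$ is the number of switches up to time $T$, then
\begin{equation}
V(T)+c\delta N(T)+\int_{0}^{T}|z|^{2}dt\le V(0)+\gamma^{2}\int_{0}^{T}|d_{e}|^{2}dt.\label{eq:diss}
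\end{equation}
The closed-loop vector field is locally Lipschitz in $(q,\we)$, and \eqref{eq:diss} bounds the state and the number of switches on bounded intervals. Solutions are therefore unique and global, and they switch finitely often if $d_{e}\in\Lt$. Statement (a) holds with $S=V(0)\le c_{2}|x(0)|^{2}$.

\emph{Stability.} The controller does not depend on the weights. We may thus apply the preceding steps to $(w_{1},w_{2},r)=(1,1,0)$, with $\gamma$ equal to the corresponding $\gamma_{L}$. The resulting $V$ decreases at switches and satisfies $\dot{V}\le-V/c_{2}+\gamma^{2}|d_{e}|^{2}$ between them. This gives \eqref{eq:iss}.

\emph{(a) implies (b).} Fix $\Omega>0$. Let $(\vartheta,\nu)$ be the response of the linear loop, from rest, to $d=\varepsilon\cos\Omega t$. Take $\varepsilon>0$ so small that $|\vartheta(t)|<\pi$ for all $t$. Then
\[
q=\left(\cos\tfrac{\vartheta}{2},\bar{v}\sin\tfrac{\vartheta}{2}\right),\qquad e=\vartheta\bar{v},\qquad\we=\nu\bar{v},\qquad d_{e}=d\,\bar{v}
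\]
is an exact solution of the nonlinear loop. Indeed, the gyroscopic torque vanishes, and no switch occurs because $q_{0}>0$. Along this solution $|z|=|z_{L}|$. Dividing \eqref{eq:level} by $T$ and letting $T\to\infty$ shows that $\gamma$ is at least the linear gain at frequency $\Omega$. Taking the supremum over $\Omega$ gives (b).
\end{proof}

\begin{rem}
The proof also removes the gain condition from the attenuation bound for the smooth law of \cite{AH}. With $e_{R}$ in place of $e$ and $\frac{1}{2}\mathrm{tr}[I-R_{e}]$ in place of $\Psi$, the calculations in \cite[Sections 4.1 and 7]{AH} give $V\ge0$ and \eqref{eq:Vdot}. That law therefore has level $\gamma_{L}$ for all positive gains, provided $\theta$ is replaced by $\sin\theta$ in \eqref{eq:z}.
\end{rem}

One might expect the same performance from the memoryless law that always turns the shorter way. This is false for nonspherical bodies.

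\begin{prop}\label{prop:short}
Let $k_{P},k_{D}>0$, and let $\xi$ satisfy $R_{e}=\exp(\xi^{\times})$ and $|\xi|\le\pi$, with either choice at $\theta=\pi$. Suppose that $u=-k_{P}\xi-k_{D}\we$ satisfies \eqref{eq:level}, from $d_{e}$ to $z=\theta$, along all Carath\'eodory solutions. If $\lambda_{0}$ is the smallest eigenvalue of $J$, then
\[
\gamma\ge\frac{\lambda+\lambda_{0}}{2\sqrt{\lambda\lambda_{0}}}\cdot\frac{1}{k_{P}}.
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:short}.
\end{proof}

For $k_{D}^{2}\ge2\lambda k_{P}$, Theorem \ref{thm:gain} gives the gain $1/k_{P}$ for the same output. The ratio of the two gains is unbounded as $\lambda_{0}/\lambda\to0$.

\subsection{Global $H_{\infty}$ Inverse Optimal Attitude Tracking}

We now return to the parameters of \cite{AH}. Let $a,b,r,\gamma>0$ satisfy \eqref{eq:AH}, and let $V$ be given by \eqref{eq:V} with $c=2ab\alpha$. Define a state penalty and a switching penalty by
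\begin{align}
l & :=4\alpha b^{2}\theta^{2}+4\alpha a^{2}|\we|^{2}-4bJ\we\cdot M(q)\we,\label{eq:l}\\
l_{s} & :=4V(q,\we)-4V(-q,\we).\nonumber
\end{align}
Costs with both flow and jump terms are standard in hybrid games \cite{Leudo}.

Fix the initial state. A \emph{causal controller} is a map $\mathcal{K}:d_{e}\mapsto u$ between locally square-integrable signals such that, for every $T$, the restriction of $u$ to $[0,T]$ depends only on that of $d_{e}$. This class contains every well-posed state feedback, including dynamic and discontinuous ones. It also contains controllers that measure the disturbance. The variable $q$ follows \eqref{eq:switch} whichever controller is used. The cost is
\begin{equation}
\mathcal{J}(\mathcal{K}):=\sup_{d_{e}\in\Lt}\left\{ \int_{0}^{\infty}\left(l+r|u|^{2}-\gamma^{2}|d_{e}|^{2}\right)dt+\sum_{j}l_{s}(t_{j}^{-})\right\} ,\label{eq:cost}
\end{equation}
where the $t_{j}$ are the switching times.

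\begin{thm}\label{thm:opt}
Assume \eqref{eq:AH}, $\kappa\ge a/(2b)$ and $0<\delta<\pi^{2}$. Then, for every initial attitude and angular velocity:
\begin{enumerate}
\item The penalties satisfy $l\ge4\alpha b^{2}\theta^{2}+4(\alpha a^{2}-b\lambda)|\we|^{2}$, and $l_{s}\ge4c\delta$ at each switch.
\item The feedback
\[
u^{*}=-\frac{2}{r}(a\we+be)
\]
satisfies \eqref{eq:iss} and minimizes \eqref{eq:cost} over all causal controllers. The minimum is $4V(0)$, and a worst-case disturbance for $u^{*}$ is $d_{e}^{*}=\frac{2}{\gamma^{2}}(a\we+be)$.
\item Under $u^{*}$, for all $d_{e}$ and $T$,
\[
\int_{0}^{T}\left(l+r|u|^{2}\right)dt\le4V(0)+\gamma^{2}\int_{0}^{T}|d_{e}|^{2}dt.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Condition \eqref{eq:AH} gives $\lambda b<a^{2}\alpha=ac/(2b)\le\kappa c$ and $\lambda b^{2}<ac/2$, so the coefficients are admissible. The first claim follows from \eqref{eq:key} and Lemma \ref{lem:V}. In particular, the expression in braces in \eqref{eq:cost} is well defined in $(-\infty,+\infty]$.

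By \eqref{eq:rates} and \eqref{eq:l},
\[
4\dot{V}=4(a\we+be)\cdot(u+d_{e})+4\alpha|a\we+be|^{2}-l.
\]
We complete the squares, integrate, and account for the switches. For arbitrary inputs this gives
\begin{multline}
\int_{0}^{T}\left(l+r|u|^{2}-\gamma^{2}|d_{e}|^{2}\right)dt+\sum_{t_{j}\le T}l_{s}(t_{j}^{-})\\
=4V(0)-4V(T)+\int_{0}^{T}\left(r|u-u^{*}|^{2}-\gamma^{2}|d_{e}-d_{e}^{*}|^{2}\right)dt,\label{eq:squares}
\end{multline}
where $u^{*}$ and $d_{e}^{*}$ are evaluated along the actual trajectory. Taking $u=u^{*}$ proves the third claim and shows that $\mathcal{J}(u^{*})\le4V(0)$.

Put $\rho=r/\gamma^{2}\in(0,1)$, so that $d_{e}^{*}=-\rho u^{*}$. Both $u^{*}$ and $u^{*}+d_{e}^{*}=(1-\rho)u^{*}$ have the form \eqref{eq:PD} with $k_{D}/k_{P}=a/b$. Theorem \ref{thm:gain} therefore gives \eqref{eq:iss} for $u^{*}$, and exponential decay of $x$ under the pair $(u^{*},d_{e}^{*})$. For this pair $d_{e}^{*}\in\Lt$ and $V(T)\to0$, so its cost is $4V(0)$.

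It remains to show that $\mathcal{J}(\mathcal{K})\ge4V(0)$ for every causal $\mathcal{K}$ with $\mathcal{J}(\mathcal{K})<\infty$. We let the disturbance imitate the control with a short delay. Extend all signals by zero to $t<0$, fix $h\in(0,1]$, and set
\[
d_{e}(t)=-\rho\,u(t-h).
\]
By causality, this defines $d_{e}$ and $u=\mathcal{K}d_{e}$ successively on $[0,h]$, $[h,2h]$, and so on. The truncation of $d_{e}$ at time $T$ lies in $\Lt$. It produces the same trajectory up to $T$ and a nonnegative cost afterwards. Since $\gamma^{2}\int_{0}^{T}|d_{e}|^{2}dt\le r\rho\int_{0}^{T}|u|^{2}dt$, it follows that
\[
\int_{0}^{T}\left(l+r(1-\rho)|u|^{2}\right)dt+4c\delta N(T)\le\mathcal{J}(\mathcal{K})\qquad\text{for all }T.
\]
Thus $\|x\|$, $\|u\|$, $\|d_{e}\|$ and the total number of switches are bounded independently of $h$. By \eqref{eq:energy}, so is $\sup_{t}|\we|$. By \eqref{eq:err} and \eqref{eq:rates}, so is $\|\dot{x}\|$, where $\dot{x}$ denotes the derivative between switches.

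After the last switch, $x$ is absolutely continuous with $x,\dot{x}\in\Lt$. Hence $x\to0$, and $V\to0$ by Lemma \ref{lem:V}. Next, the distributional derivative of $u^{*}$ consists of an $\Lt$ function $\dot{u}^{*}$ and finitely many jumps $\Delta_{j}$, including one at $t=0$. The number and sizes of these jumps are bounded independently of $h$. Convolving this derivative with the indicator function of $[0,h]$ gives
\[
\|u^{*}-u^{*}(\cdot-h)\|\le h\|\dot{u}^{*}\|+\sqrt{h}\sum_{j}|\Delta_{j}|\le K_{1}\sqrt{h},
\]
with $K_{1}$ independent of $h$. Put $Y=\|u-u^{*}\|$. Then
\[
\|d_{e}-d_{e}^{*}\|=\rho\|u(\cdot-h)-u^{*}\|\le\rho\left(Y+K_{1}\sqrt{h}\right).
\]
Letting $T\to\infty$ in \eqref{eq:squares}, and then minimizing over $Y$, we obtain
\[
\mathcal{J}(\mathcal{K})\ge4V(0)+rY^{2}-r\rho\left(Y+K_{1}\sqrt{h}\right)^{2}\ge4V(0)-\frac{r\rho}{1-\rho}K_{1}^{2}h.
\]
The claim follows as $h\to0$.
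\end{proof}

\begin{rem}
The cost in \cite{AH} contains the terminal term $\lim_{t\to\infty}4V$, which cannot be deleted there without changing the value. If the error starts at rest at $\theta=\pi$, the causal controller $u=-d_{e}$ keeps it there with zero state penalty, although the storage function is positive. In Theorem \ref{thm:opt}, a trajectory with $d_{e}\in\Lt$ can have finite cost only if its tracking error tends to zero.
\end{rem}

\subsection{Compensators of Arbitrary Order}

Consider now a general linear compensator for \eqref{eq:lin}, such as a PID or lead-lag design:
\begin{equation}
\dot{\eta}=A\eta+B_{1}\vartheta+B_{2}\nu,\qquad u=C\eta+D_{1}\vartheta+D_{2}\nu,\qquad\eta\in\R^{n}.\label{eq:comp}
\end{equation}
Given $L_{1},L_{2}\in\R^{n}$, we implement it on $SO(3)$ with a state $\chi\in(\R^{3})^{n}$ that is unchanged at switches:
\begin{equation}
\begin{split}\eta & =\chi+L_{1}e+L_{2}(\lambda I-J)\we,\\
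\dot{\chi} & =A\eta+B_{1}e+(B_{2}-L_{1})\we-L_{2}(\we\times J\we),\\
u & =C\eta+D_{1}e+D_{2}\we.
\end{split}
\label{eq:dyn}
\end{equation}
Here $A$, $B_{i}$, $C$, $D_{i}$ and $L_{i}$ act separately on each of the three Cartesian components. For rotations about $\bar{v}$ with $q_{0}>0$, we have $\dot{e}=\we$ and the terms containing $L_{2}$ vanish. On such motions \eqref{eq:dyn} is exactly \eqref{eq:comp}.

\begin{thm}\label{thm:dyn}
Let $w_{1},w_{2},r>0$. Suppose that the linear closed loop \eqref{eq:lin}, \eqref{eq:comp} is asymptotically stable and controllable from $d$, with $H_{\infty}$ norm $\gamma_{L}$. Then there are $L_{1},L_{2}\in\R^{n}$ and $\kappa_{0}>0$, depending only on this loop and the weights, with the following property. For every $J$ with largest eigenvalue $\lambda$, every $\kappa\ge\kappa_{0}$ and every $0<\delta<\pi^{2}$, the closed loop \eqref{eq:err}, \eqref{eq:switch}, \eqref{eq:dyn} satisfies \eqref{eq:iss} with $(x,\chi)$ in place of $x$. Its global $\Lt$ gain equals $\gamma_{L}$, and this level is attained.
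\end{thm}

\begin{proof}
The parameters are read off from any matrix $\mathcal{P}$ supplied by Lemma \ref{lem:kyp}. The details are in Appendix \ref{app:dyn}.
\end{proof}

\subsection{Tuning Guidelines}

PD gains can be tuned entirely on the single-axis model. One then sets $\kappa=k_{D}/(2k_{P})$ and picks any $\delta\in(0,\pi^{2})$, and no further condition has to be checked. Since $m$ in \eqref{eq:m} is nonincreasing in $\lambda$, an upper bound on the inertia suffices to certify a level. For the output $z=\theta$, evaluating \eqref{eq:gammaL} gives the exact global gain
\begin{equation}
\gamma_{L}=\begin{cases}
1/k_{P}, & k_{D}^{2}\ge2\lambda k_{P},\\[1mm]
\dfrac{2\lambda}{k_{D}\sqrt{4\lambda k_{P}-k_{D}^{2}}}, & k_{D}^{2}<2\lambda k_{P}.
\end{cases}\label{eq:theta}
\end{equation}
If the weights and the level are prescribed in advance, the gains can be written down directly. Every level above the infimum over all causal controllers is reached in this way.

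\begin{cor}\label{cor:direct}
Let $w_{1},w_{2},r>0$. For every $\gamma>\sqrt{r}$, the controller of Theorem \ref{thm:gain} has level $\gamma$ when
\[
k_{P}^{2}=\frac{w_{1}}{\gamma^{2}-r},\qquad k_{D}^{2}=\frac{w_{2}+2\lambda\gamma^{2}k_{P}}{\gamma^{2}-r}.
\]
No causal controller has a level $\gamma<\sqrt{r}$.
\end{cor}

\begin{proof}
These gains give $p=m=0$, which proves the first statement. For the second, suppose that a controller has level $\gamma$, and apply a constant disturbance $d_{e}=d_{0}\ne0$. Then $\int_{0}^{T}|\we|^{2}dt=O(T)$, so $\we(T)$ is bounded along some sequence $T\to\infty$. Integrating \eqref{eq:err} gives
\[
T|d_{0}|\le\lambda|\we(T)-\we(0)|+\int_{0}^{T}|u|dt+\lambda\int_{0}^{T}|\we|^{2}dt.
\]
Divide by $T$, and use \eqref{eq:level} and the Cauchy--Schwarz inequality. Along the sequence, the limit is
\[
|d_{0}|\le\frac{\gamma}{\sqrt{r}}|d_{0}|+\frac{\lambda\gamma^{2}}{w_{2}}|d_{0}|^{2}.
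\]
Dividing by $|d_{0}|$ and letting $d_{0}\to0$ gives $\gamma\ge\sqrt{r}$.
\end{proof}

\section{Numerical Example}\label{sec:example}

We take the satellite and the gains of \cite[Section 5]{AH}, in SI units:
\[
J=\mathrm{diag}(10,10,8),\qquad k_{P}=0.9475,\qquad k_{D}=7.2836.
\]
The choice $\kappa=3.85$ meets the hypothesis of Theorem \ref{thm:gain}. The numbers below come from the formulas above and involve no simulation.

For the switched law, the exact global gains from $d_{e}$ to $\theta$, to $\we$ and to $u$ are, after rounding, $1.055$, $0.137$ and $1.117$.

For comparison, condition \eqref{eq:AH} reads $2\lambda k_{P}<(1-\rho)k_{D}^{2}$, where $\rho=r/\gamma^{2}$. Keeping only the control term in the attenuation inequality of \cite{AH} bounds the gain to $u$ by $\rho^{-1/2}>1.247$. Keeping only the attitude term bounds the gain to $\sin\theta$ by $1/(k_{P}\sqrt{\rho(1-\rho)})>2.11$. The gain of that smooth law to $\theta$ is infinite.

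If $k_{D}$ is reduced to $4$, then \eqref{eq:AH} fails for every $r$ and $\gamma$. Theorem \ref{thm:gain} still applies, and \eqref{eq:theta} gives the gain $1.068$ to $\theta$.

\section{Conclusion}

For torque disturbances, exact state measurements and constant scalar weights, a PD law with one bit of memory achieves on all of $SO(3)\times\R^{3}$ the same $\Lt$ gain as its linear loop about the axis of largest inertia. Under the gain condition of \cite{AH}, it is also globally inverse optimal for a cost that penalizes the geodesic error and the switches. With known inertia and positive weights, the equality of gains extends to the higher-order compensators of Theorem \ref{thm:dyn}. Sensor noise, frequency-dependent weights and matrix-valued PD gains are not covered by these proofs.

\appendix

\section{Proof of Theorem \ref{thm:dyn}}\label{app:dyn}

\emph{Choice of parameters.} Lemma \ref{lem:kyp} gives a positive semidefinite quadratic form $V_{L}(\vartheta,\nu,\eta)$ with $\dot{V}_{L}\le\gamma_{L}^{2}d^{2}-|z_{L}|^{2}$. Let $P\ge0$ be the diagonal block of its matrix corresponding to $\eta$. By semidefiniteness, the two columns coupling $\eta$ to $(\vartheta,\nu)$ lie in the range of $P$. We can therefore complete the square:
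\[
V_{L}=\frac{a}{2}\lambda\nu^{2}+b\lambda\vartheta\nu+\frac{c}{2}\vartheta^{2}+\zeta^{\top}P\zeta,\qquad\zeta=\eta-L_{1}\vartheta-\lambda L_{2}\nu.
\]
This defines $L_{1},L_{2}$ and $a,b,c$. Setting $\zeta=0$ shows that $a,c\ge0$ and $ac\ge\lambda b^{2}$.

Regard $\eta$ and $u$ as linear functions of $(\vartheta,\nu,\zeta)$. Along the linear loop,
\[
\dot{\zeta}=F(\vartheta,\nu,\zeta,d):=A\eta+B_{1}\vartheta+(B_{2}-L_{1})\nu-L_{2}(u+d).
\]
The dissipation inequality states that, for all $(\vartheta,\nu,\zeta,d)$,
\begin{equation}
(a\nu+b\vartheta)(u+d)+c\vartheta\nu+b\lambda\nu^{2}+2\zeta^{\top}PF\le\gamma_{L}^{2}d^{2}-w_{1}\vartheta^{2}-w_{2}\nu^{2}-ru^{2}.\label{eq:scalar}
\end{equation}
Take $\zeta=0$ and $d=0$. The choice $(\vartheta,\nu)=(1,0)$ shows that $b\ne0$. The choice $(\vartheta,\nu)=(a,-b)$ then gives
\[
b(ac-\lambda b^{2})\ge w_{1}a^{2}+w_{2}b^{2}>0.
\]
Hence $b>0$, $ac>\lambda b^{2}$ and $a,c>0$. The coefficients are admissible for all $\kappa\ge\kappa_{0}:=\lambda b/c$.

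\emph{Upper bound on the gain.} In the nonlinear loop, put $\zeta=\chi-L_{2}J\we$. This variable is unchanged at switches. By \eqref{eq:err} and \eqref{eq:dyn}, the gyroscopic terms in $\dot{\zeta}$ cancel, and in each Cartesian component
\[
\eta=\zeta+L_{1}e+\lambda L_{2}\we,\qquad\dot{\zeta}=F(e,\we,\zeta,d_{e}).
\]
Let $U=V+\zeta^{\top}P\zeta$, where quadratic forms in $\zeta$ are now summed over the three components. Summing \eqref{eq:scalar} over the components and using \eqref{eq:Vdot}, we obtain
\begin{equation}
\dot{U}\le\gamma_{L}^{2}|d_{e}|^{2}-|z|^{2}.\label{eq:U}
\end{equation}
Moreover $U\ge0$, and each switch lowers $U$ by at least $c\delta$. Thus \eqref{eq:level} holds with $\gamma=\gamma_{L}$ and $S=U(0)$.

\emph{Stability.} The pair $(C,A)$ is detectable, since an eigenvector $\eta_{0}$ of $A$ with $C\eta_{0}=0$ yields an eigenvector $(0,0,\eta_{0})$ of the stable linear loop. Choose $H$ such that $A_{o}=A+HC$ is Hurwitz, and let $P_{o}>0$ solve $A_{o}^{\top}P_{o}+P_{o}A_{o}=-2I$.

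By \eqref{eq:dyn}, $C\zeta$ is a linear function of $(e,\we,u)$. Hence $\dot{\zeta}-A_{o}\zeta$ is a linear function of $(e,\we,u,d_{e})$. Since all three weights are positive, there is $K_{2}>0$ such that
\[
\frac{d}{dt}\left(\zeta^{\top}P_{o}\zeta\right)\le-|\zeta|^{2}+K_{2}\left(|z|^{2}+|d_{e}|^{2}\right).
\]
By \eqref{eq:U}, the function $W=2K_{2}U+\zeta^{\top}P_{o}\zeta$ satisfies
\[
\dot{W}\le-K_{2}|z|^{2}-|\zeta|^{2}+K_{2}(2\gamma_{L}^{2}+1)|d_{e}|^{2},
\]
and each switch lowers it by at least $2K_{2}c\delta$. By Lemma \ref{lem:V}, $W$ lies between positive multiples of $|x|^{2}+|\zeta|^{2}$, and hence between positive multiples of $|x|^{2}+|\chi|^{2}$. Also $|z|^{2}\ge\min\{w_{1},w_{2}\}|x|^{2}$. Global existence and \eqref{eq:iss} follow as in Theorem \ref{thm:gain}.

\emph{Lower bound on the gain.} Let $(\vartheta,\nu,\eta)$ be a trajectory of the linear loop with $|\vartheta|<\pi$. It gives a trajectory of the nonlinear loop without switches, with $e=\vartheta\bar{v}$, $\we=\nu\bar{v}$, $\chi=(\eta-L_{1}\vartheta)\otimes\bar{v}$ and $d_{e}=d\,\bar{v}$. The sinusoidal argument in the proof of Theorem \ref{thm:gain} shows that every attenuation level is at least $\gamma_{L}$. \qed

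\section{Proof of Proposition \ref{prop:short}}\label{app:short}

We construct periodic solutions that stay near $\theta=\pi$. Fix a unit vector $v$ and a vector $y\perp v$. Let $f$ be a $2\pi$-periodic function with Lipschitz derivative and $f''=\mathrm{sgn}\sin$ almost everywhere. For small $\varepsilon>0$, put $g(t)=\mathrm{sgn}\sin(t/\varepsilon)$ and
\[
R_{e}(t)=\exp(\pi v^{\times})\exp(\beta(t)^{\times}),\qquad\beta(t)=\varepsilon^{2}f(t/\varepsilon)\,y+\varepsilon^{3}\sin(t/\varepsilon)\,v.
\]
One quaternion of $R_{e}$ has vector part $v+O(\varepsilon^{2})$ and scalar part $-(v\cdot\beta)\sin(|\beta|/2)/|\beta|$, whose sign is $-g$. Outside a discrete set of times, we therefore have $\theta<\pi$ and $\xi=-g\pi v+O(\varepsilon^{2})$.

Next, $\we=G(\beta)\dot{\beta}$ for a smooth matrix function $G$ with $G(0)=I$. Hence $\we=O(\varepsilon)$ and $\dot{\omega}_{e}=gy+O(\varepsilon)$, uniformly in time. This motion is a Carath\'eodory solution of the closed loop for the disturbance
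\[
d_{e}=J\dot{\omega}_{e}+\we\times J\we+k_{P}\xi+k_{D}\we=g\,(Jy-\pi k_{P}v)+O(\varepsilon).
\]
Dividing \eqref{eq:level} by $T$, and letting first $T\to\infty$ and then $\varepsilon\to0$, gives
\[
\pi\le\gamma|Jy-\pi k_{P}v|.
\]
As $y$ ranges over $v^{\perp}$, the vector $Jy$ ranges over the plane with normal $J^{-1}v$. Minimizing over $y$ yields
\[
1\le\gamma k_{P}\frac{v\cdot J^{-1}v}{|J^{-1}v|}.
\]
Finally, let $v_{0}\perp\bar{v}$ be a unit eigenvector for $\lambda_{0}$, and take $v=(\sqrt{\lambda}\,\bar{v}+\sqrt{\lambda_{0}}\,v_{0})/\sqrt{\lambda+\lambda_{0}}$. Then $v\cdot J^{-1}v=2/(\lambda+\lambda_{0})$ and $|J^{-1}v|=1/\sqrt{\lambda\lambda_{0}}$, which proves the claim. \qed

\end{document}
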